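\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\credit}[1]{\par\smallskip\noindent\fbox{\parbox{0.97\linewidth}{\small\textbf{Comment.} #1}}\par\smallskip}

\title{Conditional Critics Do Not Need Small Steps:\\
Sharp Finite-Horizon Rates for Policy Gradient across Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A softmax policy trained on several bandit environments with a common optimal arm converges to that arm, whether its critic is shared or conditioned on the environment. \citet{liu2026shared} proved this with a pathwise rate whose constants are random, and left the comparison at finite horizons open. We give finite-horizon rates at every fixed learning rate. With $K$ arms and smallest gap $\Delta$, the conditional baseline has expected regret $O(\log T+\Delta^{-(K-2)})$ and last-iterate error $O(\Delta^{-(K-1)}/T)$. Both bounds allow the environments to be chosen by an adaptive curriculum, and for $K\ge3$ both powers of $\Delta$ are optimal. Without a gap assumption, the worst-case regret for $K\ge3$ is $\Theta(T^{1-1/(K-1)})$ under a fixed mixture of environments. Under curricula the exponent becomes $\min\{1,\frac12+\dots+\frac1{K-1}\}$, so five arms suffice for linear regret. Every baseline that cannot see the environment has worst-case regret $\Omega(T/\log^2T)$. Whenever value mismatch is large relative to the gap, conditioning gives a strictly higher expected return at every horizon beyond a polynomial in $1/\Delta$.
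\end{abstract}

\section{Introduction}

REINFORCE moves a policy along the score of the sampled action, scaled by the reward minus a baseline \citep{williams1992}. The baseline has no effect on the mean update. It does decide which samples are reinforced, and hence which actions are sampled later \citep{chung2021}.

\citet{liu2026shared} examine this feedback when one actor is trained on many environments. A shared critic subtracts the value averaged over environments, while a conditional critic subtracts the value of the environment that was drawn. Their Proposition~1 shows that both lead to the common optimal arm at any learning rate, with time-averaged suboptimality at most $C\log T/T$ for a random $C$. Their Proposition~3 shows that conditional updates all become improvements after a random time, whereas shared updates step backward infinitely often under mismatch. Neither random quantity is bounded. As the authors point out, the results therefore do not rank the two critics by expected return at a finite horizon. They also require a fixed distribution over environments, which excludes curricula such as level replay \citep{jiang2021}.

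\emph{How long does conditioning take to pay off, and how much does it gain?} We make three contributions. First, we replace the random constant and the random time by bounds in expectation, with the optimal dependence on the gap. These bounds hold for every learning rate and every curriculum. Second, we find the worst-case regret exponent of the conditional critic for fixed mixtures and for curricula. The two exponents differ once $K\ge4$. Third, we prove a lower bound for all baselines that ignore the environment, which yields a finite-horizon ordering. Table~\ref{tab:summary} collects the regret bounds.

\begin{table}[h]
\centering
\caption{Expected regret for $K\ge3$ arms at an arbitrary fixed learning rate. Here $h_K=\sum_{k=2}^{K-1}1/k$, and $\widetilde\Theta$ hides powers of $\log T$. The initial policies used in the lower bounds are specified in the propositions.}
\label{tab:summary}
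\smallskip
\begin{tabular}{lcc}
\toprule
Baseline & Fixed mixture & Adaptive curriculum\\
\midrule
Conditional, gap $\Delta$ & $O(\log T+\Delta^{-(K-2)})$ & $O(\log T+\Delta^{-(K-2)})$\\
Conditional, worst case & $\Theta(T^{1-1/(K-1)})$ & $\widetilde\Theta(T^{\min\{1,h_K\}})$\\
Shared or zero, worst case & $\Omega(T/\log^2T)$ & $\Omega(T/\log^2T)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}

\paragraph{How large can the learning rate be?}
Sampled softmax policy gradient converges almost surely at any constant learning rate $\eta$ \citep{mei2024,robertson2025}. The known logarithmic bounds on expected regret need small steps. \citet{baudry2025} locate the threshold for two arms at the scale of $\Delta$ and exhibit polynomial regret above it. \citet{lattimore2026a,lattimore2026b} treats $K$ arms with $\eta=O(\Delta^2/\log T)$. The closest upper bound is that of \citet{jia2026}, who reach $\eta=O(\Delta/K)$ with a Lyapunov function built from products of odds. We use their function. For large $\eta$ it need not decrease everywhere, so we cut it off and control the remaining region with other potentials. Their result covers noisy rewards. Ours uses deterministic rewards and the conditional baseline, and in return places no condition on $\eta$.

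\paragraph{Value baselines and plateaus.}
\citet{mei2022} obtain a $1/t$ rate for sampled \emph{natural} policy gradient with a value baseline, with a constant that reflects plateaus along the path. With exact gradients, softmax policy gradient also has a $1/t$ rate \citep{mei2020a,liu2024}, but it can stall near a suboptimal corner \citep{mei2020b,mei2026}. \citet{wang2026} use conservation of the logit sum to show that, with exact gradients, the stall lasts $\Omega(p_0^{-(K-1)})$ steps when the optimal arm starts with small probability $p_0$. Our exponent $K-1$ comes from the same conservation law. In our case the small parameter is the gap, and sampling creates the stall from any initial policy. We know of no earlier analogue of the harmonic exponent for curricula.

\section{Problem setting: one policy, a sequence of environments}
\label{sec:setting}

\paragraph{The bandit model.}
There are $K\ge2$ arms, forming a set $\mathcal A$, and finitely many environments $z$ with deterministic rewards $r_z(a)\in[0,1]$. One arm $a^*$ is optimal in all environments, and we call the others \emph{rivals}. Put
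\[
g_z(a):=r_z(a^*)-r_z(a)\ge0,\qquad \Delta:=\min_z\min_{j\ne a^*}g_z(j).
\]
Let $\mathcal F_t$ be generated by the environments and arms drawn before round $t$. A \emph{curriculum} is any sequence of $\mathcal F_t$-measurable distributions $q_t$ over environments. It is a \emph{fixed mixture} if $q_t\equiv q$. Starting from finite logits $\theta_0$, round $t$ draws $Z_t\sim q_t$ and $a_t\sim\pi_t=\operatorname{softmax}(\theta_t)$, independently given $\mathcal F_t$, and sets
\begin{equation}
\theta_{t+1}=\theta_t+\eta\,\bigl(r_{Z_t}(a_t)-B_t\bigr)(\mathbf e_{a_t}-\pi_t).
\label{eq:update}
\end{equation}
The \emph{conditional} baseline is $B_t=\sum_a\pi_t(a)r_{Z_t}(a)$. A baseline is \emph{blind} if it is $\mathcal F_t$-measurable with values in $[0,1]$. The zero baseline and the shared value are blind. So is any learned critic with values in $[0,1]$ that does not see $Z_t$. The model of \citet{liu2026shared} is the case of a fixed mixture with $\Delta>0$, with rewards normalized to $[0,1]$.

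We track the optimal-arm probability $p_t:=\pi_t(a^*)$, the pooled gaps, and the regret:
\[
\bar g_t(a):=\sum_zq_t(z)g_z(a),\qquad
R_t:=\sum_a\pi_t(a)\bar g_t(a),\qquad
\Reg_T:=\sum_{t<T}\E R_t .
\]
The \emph{lock-in time} is the round from which the optimal arm holds a majority and every update helps:
\[
\tau:=\inf\{t:\ \tfrac12\le p_s<p_{s+1}\text{ for all }s\ge t\}.
\]
Throughout, $c$ and $C$ are positive constants that depend only on $(K,\eta,\theta_0)$ and may change from line to line. They do not depend on the rewards, the number of environments, the curriculum or the horizon.

\paragraph{A deadline for convergence.}
Our first result makes the conditional case of both propositions of \citet{liu2026shared} quantitative.

\begin{proposition}[Finite-horizon rates at every learning rate]
\label{prop:main}
Let $\eta>0$ and $\Delta>0$. Under the conditional baseline and any curriculum, for all $T\ge2$,
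\[
\Reg_T\le C\bigl(\log T+\Delta^{-(K-2)}\bigr),\qquad
\E\tau\le C\Delta^{-(K-1)},\qquad
\E[1-p_T]\le\frac{C\Delta^{-(K-1)}}{T}.
\]
The regret bound also holds if $\Delta$ is replaced by any positive lower bound on the pooled gaps $\bar g_t(j)$, over all $t$ and all $j\ne a^*$.
\end{proposition}

The last two bounds imply the eventual ratchet and almost sure convergence. The third concerns the final policy, not a time average, and carries no logarithm. The step size is unrestricted because the conditional residual has mean absolute value at most $2R_t$: its noise shrinks together with the signal. Appendix~\ref{app:main} gives the proof.

\section{Baselines and curricula change the finite-horizon rate}

\subsection{One environment: a long plateau}

The powers of $\Delta$ have a simple informal reading. A poor arm keeps losing logit until its odds against $a^*$ are of order $\Delta$. The logits have a fixed sum, so a nearly optimal rival can collect $\log(1/\Delta)$ from each of $K-2$ poor arms. This leaves $p_t\approx\Delta^{K-2}$, and recovery takes about $1/(\Delta p_t)$ rounds. The next result shows that this happens with constant probability.

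\begin{proposition}[The rates are sharp]
\label{prop:sharp}
Fix any $\eta>0$ and $\theta_0$, and use the conditional baseline. Every instance satisfies $\E[1-p_t]\ge c/(t+1)$. If $K\ge3$, there are $N$ and $\Delta_0>0$, depending only on $(K,\eta,\theta_0)$, with the following property. For $0<\Delta\le\Delta_0$, the single environment with gaps $(0,\Delta,1,\dots,1)$ satisfies
\[
\Prob\bigl(p_t\le\tfrac14\text{ for all }N\le t\le c\Delta^{-(K-1)}\bigr)\ge c .
\]
\end{proposition}

At $T=\lfloor c\Delta^{-(K-1)}\rfloor$ this instance has $\E[1-p_T]\ge c$ and $\Reg_T\ge c\Delta^{-(K-2)}$. It also has $\E\tau\ge c\Delta^{-(K-1)}$. So none of the three powers of $\Delta$ in Proposition~\ref{prop:main} can be lowered. The first claim, with $R_t\ge\Delta(1-p_t)$, shows that the orders $1/T$ and $\log T$ are also optimal. The proof is in Appendix~\ref{app:sharp}.

\subsection{Multiple environments: mixtures versus curricula}

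Proposition~\ref{prop:main} treats all curricula alike. Differences appear when we ask for bounds that are uniform in the gaps. Recall that $h_K=\frac12+\dots+\frac1{K-1}$.

\begin{proposition}[Worst-case regret of the conditional critic]
\label{prop:worst}
Let $K\ge3$ and $\eta>0$, and use the conditional baseline. The upper bounds below hold for all $\theta_0$, all $T\ge2$, and all instances, including those with $\Delta=0$.
\begin{enumerate}
\item[(a)] Every fixed mixture has $\Reg_T\le CT^{1-1/(K-1)}$. For every $\theta_0$ and every $T\ge C$, some fixed mixture with $\Delta>0$ has $\Reg_T\ge cT^{1-1/(K-1)}$.
\item[(b)] Every curriculum has $\Reg_T\le CT^{h_K}\log T$. If $\theta_0(j)=\theta_0(a^*)+4$ for all rivals $j$, then for every $T\ge C$ some curriculum with $\Delta>0$ has
\[
\Reg_T\ge c\min\bigl\{T,\ (T/\log^2T)^{h_K}\bigr\}.
\]
\end{enumerate}
\end{proposition}

For $K=3$ both exponents equal $1/2$. For $K=4$ they are $2/3$ and $5/6$. For $K\ge5$ we have $h_K>1$, so a curriculum can force linear regret although every environment prefers the same arm.

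The harmonic sum arises because a curriculum can hold rivals in a tie. If $k$ rivals share the lead, pushing one of them $\log T$ below the rest raises the rest by $(\log T)/k$. This can be repeated for $k=K-1,\dots,2$ while the optimal logit barely moves. Appendix~\ref{app:worst} proves both parts.

\subsection{Blind critics: the price of mismatch}
\label{sec:blind}

For a fixed mixture $q$, let $\bar\Delta:=\min_{j\ne a^*}\bar g(j)\ge\Delta$ and $\sigma^2:=\operatorname{Var}_{Z\sim q}\,r_Z(a^*)$. The mismatch condition of \citet{liu2026shared} is $\sigma>0$. A blind baseline cannot remove this variance, however small the gap is.

\begin{proposition}[A lower bound for all blind baselines]
\label{prop:blind}
Consider a fixed mixture with $\bar\Delta,\sigma>0$ and a uniform initial policy. Suppose that
\[
\nu:=\frac{8Ke^{2\eta}\bar\Delta}{\eta\sigma^2}\le\frac12 .
\]
Then, for every blind baseline and every $t\ge1$,
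\[
\Prob\bigl(p_t<\tfrac12\bigr)\ge \frac{c\,\sigma^2\,(t/\sigma^2)^{-\nu}}{\log(t/\sigma^2)} .
\]
\end{proposition}

For example, take two equally likely environments with optimal rewards $1$ and $1/2$, and let every gap be $1/\log T$. Then $\nu=O(1/\log T)$, so for large $T$ every blind baseline has $\Reg_T\ge cT/\log^2T$. On the same instance, the conditional baseline has regret $O(\log T+\log^{K-2}T)$. Comparing last iterates gives an ordering on each instance.

\begin{corollary}[Finite-horizon ordering]
\label{cor:order}
Assume the conditions of Proposition~\ref{prop:blind} and $\Delta>0$. At every round $t\ge C\Delta^{-(3K+5)}$, the conditional baseline has strictly larger expected optimal-arm probability and strictly larger expected reward than every blind baseline with the same learning rate.
\end{corollary}

Both statements are proved in Appendix~\ref{app:blind}.

\section{Discussion, limitations, and conclusion}

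\paragraph{Scope of the upper bounds.}
We keep three assumptions of \citet{liu2026shared}: deterministic rewards, a common optimal arm, and an exact conditional value. We do not analyze learned conditional critics or MDPs, and we report no experiments. The constants are not optimized, and our proofs let them grow exponentially in $K$ and $\eta$.

\paragraph{Scope of the lower bounds.}
The bounds for curricula match only up to logarithms when $K\in\{3,4\}$, and the lower bound uses one particular initial policy. That curriculum is adversarial, so it does not show that practical curricula are harmful. The ordering is proved only for $\nu\le1/2$. We do not claim that $\nu$ or the exponent $3K+5$ is sharp.

\paragraph{Conclusion.}
Under large mismatch, the choice of critic changes the order of convergence, not only the shape of the path. With a conditional critic, the expected lock-in time is polynomial in $1/\Delta$ at every learning rate and under every curriculum. What a curriculum can change is the worst case over small gaps, where it raises the regret exponent from $1-1/(K-1)$ to $\min\{1,h_K\}$.

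\begin{thebibliography}{99}\small
\bibitem[Baudry et~al.(2025)]{baudry2025} D.~Baudry, E.~Johnson, S.~Vary, C.~Pike-Burke, and P.~Rebeschini. Does stochastic gradient really succeed for bandits? \emph{NeurIPS}, 2025.
\bibitem[Chung et~al.(2021)]{chung2021} W.~Chung, V.~Thomas, M.~C. Machado, and N.~Le~Roux. Beyond variance reduction: Understanding the true impact of baselines on policy optimization. \emph{ICML}, 2021.
\bibitem[Jia and Ouyang(2026)]{jia2026} Y.~Jia and D.~Ouyang. Convergence and regret of the policy gradient for multi-armed bandits in diffusion environment. arXiv:2607.29593, 2026.
\bibitem[Jiang et~al.(2021)]{jiang2021} M.~Jiang, E.~Grefenstette, and T.~Rockt\"aschel. Prioritized level replay. \emph{ICML}, 2021.
\bibitem[Lattimore(2026a)]{lattimore2026a} T.~Lattimore. A diffusion analysis of policy gradient for stochastic bandits. arXiv:2603.10219, 2026.
\bibitem[Lattimore(2026b)]{lattimore2026b} T.~Lattimore. A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547, 2026.
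\bibitem[Liu et~al.(2024)]{liu2024} J.~Liu, W.~Li, and K.~Wei. Elementary analysis of policy gradient methods. arXiv:2404.03372, 2024.
\bibitem[Liu et~al.(2026)]{liu2026shared} Z.~Liu, Y.~Meng, Z.~Zhao, X.~Liu, and Y.~Chen. Shared actors need not share critics: Effects of value mismatch in parallel reinforcement learning. arXiv:2608.26481, 2026.
\bibitem[Mei et~al.(2020a)]{mei2020a} J.~Mei, C.~Xiao, C.~Szepesv\'ari, and D.~Schuurmans. On the global convergence rates of softmax policy gradient methods. \emph{ICML}, 2020.
\bibitem[Mei et~al.(2020b)]{mei2020b} J.~Mei et~al. Escaping the gravitational pull of softmax. \emph{NeurIPS}, 2020.
\bibitem[Mei et~al.(2022)]{mei2022} J.~Mei et~al. The role of baselines in policy gradient optimization. \emph{NeurIPS}, 2022.
\bibitem[Mei et~al.(2024)]{mei2024} J.~Mei et~al. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. \emph{NeurIPS}, 2024.
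\bibitem[Mei and Osband(2026)]{mei2026} J.~Mei and I.~Osband. Delightful gradients accelerate corner escape. arXiv:2605.11908, 2026.
\bibitem[Robertson et~al.(2025)]{robertson2025} S.~Robertson et~al. REINFORCE converges to optimal policies with any learning rate. \emph{NeurIPS}, 2025.
\bibitem[Wang et~al.(2026)]{wang2026} Z.~Wang, Y.~Chen, Y.~Li, and B.~Ding. Fine-tuning on self-generated and reward-weighted data: Learning dynamics, convergence rates, and benefits of off-policyness. arXiv:2609.36945, 2026.
\bibitem[Williams(1992)]{williams1992} R.~J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. \emph{Machine Learning}, 8:229--256, 1992.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:main}}
\label{app:main}

\paragraph{Proof idea.}
Regret weighted by $p_t$ is the drift of the optimal logit, and it sums to $O(\log T)$. The difficulty lies in rounds where $p_t$ is small. We split the simplex into low, middle and high zones. In the low zone a product of odds decreases on average, for every $\eta$. It may increase in the middle zone, and two further potentials bound the total increase. In the high zone the odds against $a^*$ contract. Boxed comments identify the steps taken from earlier work.

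\paragraph{Conventions.}
The update preserves $\sum_a\theta_t(a)$, and a common shift of the logits changes nothing. We therefore assume $\sum_a\theta_t(a)=0$. Write $\E_t:=\E[\,\cdot\mid\mathcal F_t]$ and $\dd X:=X_{t+1}-X_t$, and omit $t$ when possible. Put $x:=\theta(a^*)$ and $A:=r_{Z_t}(a_t)-B_t$. For $U\subseteq\mathcal A$, let $\theta(U)$ and $\pi(U)$ denote sums over $U$, so that
\[
\dd\theta(U)=\eta A\bigl(\ind{a_t\in U}-\pi(U)\bigr).
\]
At each fixed time all variables take finitely many values. To \emph{sum} a drift inequality is to take expectations and telescope. We use two elementary facts:
\begin{gather}
e^{\kappa u-\kappa'v}-1\le e^{\kappa}u-(1-e^{-\kappa'})v
\qquad(\kappa,\kappa'\ge0,\ u,v\in[0,1]),\label{eq:chord}\\
0\le y_{k+1}\le y_k-by_k^2\ \text{ for all }k\ge0,\ b>0\quad\Longrightarrow\quad y_k\le1/(bk).\label{eq:rec}
\end{gather}
For the first, bound the exponential by $(e^{\kappa u}-1)+e^{-\kappa'v}$ and use convexity. For the second, $1/y_k$ grows by at least $b$ per step while $y_k>0$.

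\begin{lemma}[One-step estimates]
\label{lem:basic}
For the conditional baseline or any blind baseline, $|\dd\theta(U)|\le\eta|A|\le\eta$, and
\begin{gather}
\E_t|\dd\theta(U)|\le2\eta\pi(U),\qquad
\E_t\dd\theta(U)=\eta\sum_{a\in U}\pi(a)\bigl(R-\bar g(a)\bigr),\label{eq:drift}\\
\E e^{-\theta_t(a)}\le e^{-\theta_0(a)}+2\eta e^\eta t/K.\label{eq:expmom}
\end{gather}
For $T\ge2$,
\begin{equation}
\E\theta_T(U)\le C\log T,\qquad \sum_{t<T}\E[p_tR_t]\le C\log T.\label{eq:log}
\end{equation}
For the conditional baseline, $A=\gamma-g_{Z_t}(a_t)$ with $\gamma:=\sum_a\pi(a)g_{Z_t}(a)\in[0,1]$. Moreover, $\E_t\gamma=R$, $\E_tA=0$, and
\begin{equation}
\E_t|A|\le2R,\quad \E_tA^2\le R,\quad
\E_t|\dd x|\le3\eta pR,\quad \E_t(\dd x)^2\le2\eta^2pR.\label{eq:self}
\end{equation}
If $q_t$ is supported on environments whose gaps are at most $\zeta$, then $\E_tA^2\le\zeta R$.
\end{lemma}

\begin{proof}
The indicator $\ind{a_t\in U}$ has mean $\pi(U)$ and is conditionally independent of $(Z_t,B_t)$. This gives \eqref{eq:drift}. Next,
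\[
\E_t\dd e^{-\theta(a)}\le e^{-\theta(a)}e^\eta\,\E_t|\dd\theta(a)|\le\frac{2\eta e^\eta}{\sum_{a'}e^{\theta(a')}}\le\frac{2\eta e^\eta}K
\]
by the AM--GM inequality, which proves \eqref{eq:expmom}. Since $\theta(U)=-\theta(U^c)$, Jensen's inequality gives the first part of \eqref{eq:log}. The second follows from $\E_t\dd x=\eta pR$.

For the conditional baseline, $|A|\le\gamma+g_{Z_t}(a_t)$. Given $\mathcal F_t$ and $Z_t$, the residual $A$ is centered and has second moment at most $\sum_a\pi(a)g_{Z_t}(a)^2$. This proves the bounds on $A$. Finally, $|\dd x|\le\eta\gamma$ if $a_t=a^*$, and $|\dd x|=\eta p|A|$ otherwise.
\end{proof}

\credit{The moment bound \eqref{eq:expmom} follows \citet{lattimore2026b}. Separating the term $p_tR_t$ from the rest of the regret is due to \citet{baudry2025}.}

From here to the end of Appendix~\ref{app:worst}, the baseline is conditional. The gap-free bound will need a set of good arms in place of $a^*$. Fix $S$ with $a^*\in S\subsetneq\mathcal A$, and define
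\[
P:=\pi(S),\qquad
\rho_j:=\frac{\pi(j)}{\max_{i\in S}\pi(i)}\quad(j\notin S),\qquad
\Phi_J:=\prod_{j\in J}\rho_j\quad(J\subseteq S^c).
\]
Write $\bar J:=S^c\setminus J$, $c_0:=1-e^{-\eta/2}$ and $c_1:=c_0/2$.

\begin{lemma}[Products of odds]
\label{lem:prod}
There are $\epsilon_0\in(0,1/(2K)]$ and $C_1$, depending only on $(K,\eta)$, with the following property. If $P\le\epsilon_0$ and $\max_{i\in S}\bar g(i)\le\epsilon_0R$, then for all $J\subseteq S^c$ and $\lambda\in[1,2]$,
\[
\E_t\dd(\Phi_J^\lambda)\le\Phi_J^\lambda\bigl(-c_1PR+C_1\pi(\bar J)\bigr).
\]
\end{lemma}

\begin{proof}
Let $i$ maximize the current policy over $S$. The new maximal logit in $S$ is at least the new logit of $i$. By conservation,
\[
\lambda\,\dd\log\Phi_J\le\lambda\bigl(\dd\theta(J)-|J|\,\dd\theta(i)\bigr)=\xi-\lambda\,\dd\theta(\bar J),
\qquad \xi:=-\lambda\eta A\bigl(w(a_t)-\bar w\bigr),
\]
where $w(a):=\ind{a\in S}+|J|\ind{a=i}\in[0,K]$ and $\bar w:=\sum_a\pi(a)w(a)\le KP\le1/2$. With $\kappa:=2K\eta$ we have $|\xi|\le\kappa$. By \eqref{eq:drift},
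\[
\E_te^{\xi-\lambda\dd\theta(\bar J)}\le\E_te^\xi+C_1\pi(\bar J),\qquad C_1:=4\eta e^{\kappa+2\eta}.
\]
It remains to bound $\E_te^\xi-1$.

If $a_t\in S$, then $\lambda\eta(w(a_t)-\bar w)\in[\eta/2,\kappa]$, so $\xi\le\kappa g_{Z_t}(a_t)-\eta\gamma/2$. By \eqref{eq:chord}, these samples contribute at most $PR(e^\kappa\epsilon_0-c_0)$.

If $a_t\notin S$, then $\xi=\lambda\eta\bar wA$ and $e^\xi-1\le\xi+e^\kappa\xi^2$. The linear term contributes a nonpositive amount, because
\[
\E_t[A;\,a_t\notin S]=-\sum_{a\in S}\pi(a)\bigl(R-\bar g(a)\bigr)\le0 .
\]
By \eqref{eq:self}, the quadratic term contributes at most $e^\kappa\kappa^2P^2R$. It now suffices to take $e^\kappa(1+\kappa^2)\epsilon_0\le c_1$.
\end{proof}

\paragraph{Three zones.}
Fix
\[
\epsilon:=\min\{\epsilon_0/2,\ c_1/(4KC_1),\ c_1e^{-2\eta}\}\le1/8 .
\]
Call a round \emph{low} if $P\le\epsilon$, \emph{high} if $P>1-\epsilon$, and \emph{middle} otherwise. In a middle round, $\rho_j\le K/\epsilon$ for all $j$. Let $\chi:=\min\{1,(2-4P)_+\}$, and let $F$ be any fixed positive combination of the functions $\Phi_J^\lambda$ with $\lambda\in[1,2]$. Then
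\begin{equation}
\E_t\dd(\chi F)\le
\begin{cases}
\E_t\dd F&\text{in a low round},\\
CFR&\text{in a middle round},\\
0&\text{in a high round},
\end{cases}
\label{eq:cut}
\end{equation}
with $C$ independent of the coefficients of $F$. In a low round this holds because $\chi$ is at its maximum $1$. In any round, $\log(P/(1-P))$ and each $\log\rho_j$ move by at most $2\eta|A|$. Hence $|\dd(\chi F)|\le CF|A|$, and \eqref{eq:self} gives the middle case. In a high round $\log(P/(1-P))>2\eta$, so $\chi$ vanishes before and after the update.

\begin{lemma}[The low zone]
\label{lem:low}
Let $\Lambda\in(0,1]$. Suppose that, for all $t$, we have $\bar g_t\ge\Lambda$ on $S^c$ and $\bar g_t\le\epsilon\Lambda$ on $S$. Put $n:=|S^c|$, $\delta:=\epsilon\Lambda$ and $\Psi:=\delta^{1-n}\prod_{j\notin S}(\delta+\rho_j)$. Then
\[
\sum_{t<T}\E[R_t;\,\mathrm{low}]\le C\Lambda^{1-n}+C\sum_{t<T}\E[\Psi_tR_t;\,\mathrm{middle}].
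\]
\end{lemma}

\begin{proof}
In a low round $R\ge\Lambda/2$. Thus $\delta\le2\epsilon R\le\epsilon_0R$, and Lemma~\ref{lem:prod} applies. Expand $\Psi=\sum_J\delta^{1-|J|}\Phi_J$. Since $\pi(k)\le P\rho_k$,
\[
\sum_J\delta^{1-|J|}\Phi_J\,\pi(\bar J)
\le\delta P\sum_J\sum_{k\in\bar J}\delta^{-|J|}\Phi_{J\cup\{k\}}
\le K\delta P\Psi\le2K\epsilon PR\Psi .
\]
Hence $\E_t\dd\Psi\le-c_1PR\Psi/2$. Also $P\Psi\ge P\sum_j\rho_j\ge1-P\ge1/2$, so $\E_t\dd\Psi\le-c_1R/4$. Sum \eqref{eq:cut} with $F=\Psi$, and use $\Psi_0\le C\Lambda^{1-n}$.
\end{proof}

\credit{For $S=\{a^*\}$, the function $\Psi$ is an affine image of the Lyapunov function of \citet{jia2026}. Charging the error of each subset to a larger subset is also their idea. Lemma~\ref{lem:prod}, the cutoff and the next lemma are what remove their restriction on the learning rate.}

For the rest of this appendix $S=\{a^*\}$, so $P=p$. Put $u_j:=\log\rho_j=\theta(j)-x$.

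\begin{lemma}[The middle zone]
\label{lem:mid}
Suppose that $\bar g_t(j)\ge\Delta>0$ for all $t$ and all rivals $j$. There is $\beta\in(0,1]$, depending only on $(K,\eta)$, such that
\[
\sum_{t\ge0}\E[e^{-\beta x_t}p_tR_t]\le C,\qquad
\sum_{t\ge0}\E[p_tR_t;\,p_t\le1-\epsilon]\le C\log(2/\Delta).
\]
\end{lemma}

\begin{proof}
Let $\beta\le\min\{1,1/(16\eta)\}$ and $\epsilon_1\le\epsilon/K$ be positive constants, fixed below. By $e^{-y}\le1-y+y^2$ for $|y|\le1$ and \eqref{eq:self}, we have $\E_te^{-\beta\dd x}-1\le-\beta\eta pR/2$. Multiplying by $e^{-\beta x}$ and summing gives the first bound.

For the second, put $\ell:=\log(\epsilon_1\Delta)$ and
\[
f(u):=\int_{-\infty}^u\min\{1,e^{\beta(v-\ell)}\}\,dv,\qquad L:=\sum_{j\ne a^*}f(u_j),\qquad w_j:=f'(u_j).
\]
Call $j$ \emph{small} if $u_j<\ell+2\eta$. If $j$ is not small, then $w_j=1$ and $f$ is affine over the range of the next step. We have $f''\le\beta f'$ almost everywhere, and $f'$ changes by a factor of at most $e^{2\beta\eta}\le2$ over one step. Taylor's formula therefore gives
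\begin{equation}
\dd f(u_j)\le w_j\,\dd u_j+\beta w_j(\dd u_j)^2\,\ind{j\text{ small}}.\label{eq:taylor}
\end{equation}

\emph{Case $p\ge3/4$.} Here $\E_t\dd u_j\le-\eta(p-\pi(j))R\le-\eta R/2$ and $\E_t(\dd u_j)^2\le4\eta^2R$. Hence $\E_t\dd L\le-\frac\eta4R\sum_jw_j$. If also $p\le1-\epsilon$, then some rival has $\rho_j\ge\epsilon/K\ge e^\ell$, and so $w_j=1$.

\emph{Case $p<3/4$.} Now $R\ge\Delta/4$, so every small arm has $\pi(j)\le4e^{2\eta}\epsilon_1pR$. By conservation,
\[
\sum_jw_j\,\dd u_j=-\Bigl(1+\sum_jw_j\Bigr)\dd x-\sum_{j\text{ small}}(1-w_j)\,\dd\theta(j).
\]
Its conditional mean is at most $-\eta pR+2\eta\sum_{j\text{ small}}\pi(j)$. Lemma~\ref{lem:basic} also gives $\E_t(\dd u_j)^2\le4\eta^2(pR+\pi(j))$. Thus \eqref{eq:taylor} yields
\[
\E_t\dd L\le-\eta pR+C'(\beta+\epsilon_1)pR,
\]
where $C'$ depends only on $(K,\eta)$. Fix $\beta$ and $\epsilon_1$ so that this is at most $-\eta pR/4$.

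In both cases $\E_t\dd L\le-\frac\eta4pR\,\ind{p\le1-\epsilon}$. Sum this, using $L\ge0$ and $L_0\le C\log(2/\Delta)$.
\end{proof}

\begin{lemma}[The high zone]
\label{lem:high}
Let $\Delta>0$ and $\rho:=(1-p)/p$. In a high round, $\E_t\rho_{t+1}\le\rho_t-c\Delta\rho_t^2$. If $1-p_t<\epsilon\Delta$, then $p_{t+1}>p_t$ for every sample.
\end{lemma}

\begin{proof}
We have $\dd u_j=\eta A\,b_j$, where $b_j:=\ind{a_t=j}-\ind{a_t=a^*}+p-\pi(j)$. If $a_t=a^*$, then $A=\gamma>0$ and $b_j<0$, so $\dd u_j<0$. If $a_t$ is a rival and the round is high, then $b_j\in[1/2,2]$, so $\dd u_j\le2\eta\gamma-\eta g_{Z_t}(a_t)/2$. By \eqref{eq:chord},
\[
\E_te^{\dd u_j}-1\le(1-p)e^{2\eta}R-c_0R\le-c_1R .
\]
The first claim follows from $\rho=\sum_je^{u_j}$ and $R\ge\Delta\rho/2$.

If $1-p<\epsilon\Delta$, then $\gamma\le1-p<\Delta$, so every rival sample has $A<0$. All $u_j$ then decrease for every sample. This last observation is the ratchet argument of \citet{liu2026shared}.
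\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:main}}]
\emph{Regret.} This step uses only $\bar g_t(j)\ge\Delta$. Apply Lemma~\ref{lem:low} with $\Lambda=\Delta$ and $n=K-1$. In a middle round the odds $\rho_j$ are bounded, and $e^x\ge p>\epsilon$. Conservation gives $\prod_j\rho_j=e^{-Kx}\le Ce^{-\beta x}$. Expanding the product in $\Psi$, we get
\[
\Psi\le C\Delta^{2-K}\bigl(e^{-\beta x}+\Delta\bigr).
\]
Since $R\le pR/\epsilon$ in these rounds, Lemmas~\ref{lem:low} and~\ref{lem:mid} give
\begin{equation}
\sum_{t\ge0}\E[R_t;\,\mathrm{low}]\le C\Delta^{2-K}\bigl(1+\Delta\log(2/\Delta)\bigr)\le C\Delta^{2-K}.\label{eq:lowreg}
\end{equation}
By \eqref{eq:log}, the other rounds before $T$ contribute at most $C\log T$.

\emph{Lock-in for $K\ge3$.} Let $\tau'$ be the first time that $1-p_t<\epsilon\Delta$. By Lemma~\ref{lem:high}, this region is never left and $\tau\le\tau'$. We may assume $\tau'>0$, and we count the rounds before $\tau'$ by zone.

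Low rounds have $R\ge\Delta/2$, so by \eqref{eq:lowreg} their expected number is at most $C\Delta^{1-K}$. Middle rounds have $pR\ge\epsilon^2\Delta$, so by Lemma~\ref{lem:mid} their expected number is at most $C\Delta^{-1}\log(2/\Delta)$.

For high rounds, put $H:=\max\{1/\rho,(1-\epsilon)/\epsilon\}$. Lemma~\ref{lem:high} and Jensen's inequality give $\E_t\dd H\ge c\Delta$ in a high round. In any other round $H$ is at its minimum, so $\dd H\ge0$. Since $H_{t\wedge\tau'}\le e^{2\eta}/(\epsilon\Delta)$, the expected number of high rounds before $\tau'$ is at most $C\Delta^{-2}$. As $K\ge3$, the three counts give $\E\tau'\le C\Delta^{1-K}$.

\emph{Last iterate for $K\ge3$.} Put $s:=\lfloor T/2\rfloor$ and $y_k:=\E[\rho_{s+k};\,\tau'\le s]$. Lemma~\ref{lem:high} and the Cauchy--Schwarz inequality give $y_{k+1}\le y_k-c\Delta y_k^2$. By \eqref{eq:rec} and Markov's inequality,
\[
\E[1-p_T]\le y_{T-s}+\Prob(\tau'>s)\le\frac{C}{\Delta T}+\frac{2\E\tau'}T .
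\]

\emph{Two arms.} With rival $j$, the residual is $(1-p)g_{Z_t}(j)>0$ on $a^*$ and $-p\,g_{Z_t}(j)<0$ on $j$. So $p_t$ strictly increases at every step, and $\tau$ is the first time that $p_t\ge1/2$. Before $\tau$ we have $\E_t\dd x\ge\eta p_0\Delta/2$. Also $x_{t\wedge\tau}\le\max\{x_0,\eta\}$. Hence $\E\tau\le C/\Delta$. Finally, $\dd\log\rho=-2\,\dd x\in[-2\eta,0]$, so
\[
\E_t\dd\rho\le e^{-2\eta}\rho\,\E_t\dd\log\rho\le-2\eta e^{-2\eta}p_0^2\Delta\rho^2 .
\]
Taking expectations and using \eqref{eq:rec} gives $\E[1-p_T]\le\E\rho_T\le C/(\Delta T)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

\credit{The gap vector is the one used by \citet{lattimore2026a} for a diffusion model with noisy rewards. Conservation of the logit sum plays the same role here as in \citet{wang2026}.}

\begin{proof}
The logarithm of $p/(1-p)$ moves by at most $2\eta|A|$, and $\E_t|A|\le2R\le2(1-p)$. Hence $\E_t\dd\bigl(p/(1-p)\bigr)\le4\eta e^{2\eta}$. So $\E[1/(1-p_t)]\le C(t+1)$, and Jensen's inequality gives the first claim.

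For the second claim, let $b$ be the arm with gap $\Delta$, and let $\mathcal I$ be the set of $K-2$ arms with gap $1$. Put $m:=\pi(\mathcal I)$ and $\alpha:=(K-2)/(K-1)$. Then $R=\gamma\le m+\Delta$. Define
\[
v_k:=\theta(k)-\theta(b)-x,\qquad W:=\sum_{k\in\mathcal I}e^{v_k}=\frac{e^{-x}m}{\pi(b)} .
\]
By conservation, the average of the $v_k$ is $-(x+\theta(b))/\alpha$. Therefore
\begin{equation}
p\le e^{x-\theta(b)}\le e^{2x}W^\alpha.\label{eq:pW}
\end{equation}

\emph{Step 1: $W$ contracts.} Suppose that $m,\Delta\le1/4$. If $a_t\in\{a^*,b\}$, then $A\ge-\Delta$, and
\[
\dd v_k=-\eta A\bigl(\pi(k)+m\bigr)\le2\eta\Delta m .
\]
If $a_t\in\mathcal I$, then $A\le-1/2$, and
\[
\dd v_k=\eta A\bigl(\ind{a_t=k}+1-m-\pi(k)\bigr)\le-\eta/4 .
\]
Put $c_2:=(1-e^{-\eta/4})/2$. For $\Delta$ small enough in terms of $\eta$, these bounds give
\begin{equation}
\E_t\dd W\le-c_2mW\qquad\text{whenever }m\le1/4.\label{eq:W}
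\end{equation}

\emph{Step 2: the rival takes the lead.} Set $\Delta=0$ for the moment, and suppose that $b$ is sampled in every round. Then $A=m>0$, so $\theta(b)$ increases and all other logits decrease. If $\theta(b)$ stayed bounded, conservation would force all logits to converge. The increments $\eta m(1-\pi(b))$ of $\theta(b)$ would then have a positive limit, which is impossible. So $\theta(b)\to\infty$.

Given $\omega\in(0,1)$, there is thus an $N$ with $m_N/\pi_N(b)<\omega$ and $x_N<x_0$ along this path. By continuity, the same inequalities hold for all $\Delta\le\Delta_0$, for some $\Delta_0>0$. The path has probability at least $\prod_{t<N}e^{-2\eta t}\pi_0(b)$, uniformly in $\Delta$. We condition on it. The constants in Step~3 do not depend on $\omega$ or $N$.

\emph{Step 3: the lead lasts.} Put $V:=e^{x_N}W$, so that $V_N<\omega$. Let $\varsigma$ be the first $t\ge N$ with $|x_t-x_N|>1$ or $V_t>8\omega$. For $N\le t<\varsigma$ we have $m/\pi(b)\in[V/e,eV]$. By \eqref{eq:pW}, we also have $p\le e^{2+(2-\alpha)x_0}V^\alpha$. For small $\omega$ it follows that $m\le1/4$, $p\le1/4$ and $\pi(b)\ge1/2$, and hence $m\ge V/(2e)$.

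Inequality \eqref{eq:W} now has three consequences. First, $V_{t\wedge\varsigma}$ is a nonnegative supermartingale, so it exceeds $8\omega$ with probability at most $1/8$. Second, $y_k:=\E[V_{N+k};\,N+k<\varsigma]$ satisfies $y_{k+1}\le y_k-cy_k^2$, so $y_k\le\min\{1,C/k\}$. Third, concavity gives $\E_t\dd(V^\alpha)\le-\alpha c_2mV^\alpha$ before $\varsigma$, so
\[
\sum_{t\ge N}\E[m_tV_t^\alpha;\,t<\varsigma]\le C\omega^\alpha .
\]
Combining these with \eqref{eq:self} and Jensen's inequality, we obtain, for every $M\ge1$,
\[
\sum_{t=N}^{N+M-1}\E\bigl[|\dd x|;\,t<\varsigma\bigr]
\le C\sum_{t=N}^{N+M-1}\E\bigl[V_t^\alpha(m_t+\Delta);\,t<\varsigma\bigr]
\le C\bigl(\omega^\alpha+\Delta M^{1-\alpha}\bigr).
\]
Here $1-\alpha=1/(K-1)$. Choose $\omega$ small and $M=\lfloor c\Delta^{-(K-1)}\rfloor$ with $c$ small, so that the right side is at most $1/8$. By Markov's inequality, $\Prob(\varsigma\le N+M)\le1/8+1/8$. On the complementary event, $p_t\le1/4$ for all $N\le t\le N+M$.
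\end{proof}

\section{Proof of Proposition~\ref{prop:worst}}
\label{app:worst}

\begin{proof}[\textbf{Proof of part (a)}]
Put $d:=T^{-1/(K-1)}$, so that $dT=d^{-(K-2)}=T^{1-1/(K-1)}$. For the lower bound, apply Proposition~\ref{prop:sharp} with $\Delta$ equal to a small constant multiple of $d$.

For the upper bound, consider the $K$ disjoint intervals $(d\epsilon^{-k},d\epsilon^{-k-1})$ with $0\le k<K$. There are only $K-1$ rivals, so one of these intervals contains no pooled gap. Write it as $(\epsilon\Lambda,\Lambda)$, and note that $d\le\Lambda\le Cd$. Put $S:=\{a:\bar g(a)\le\epsilon\Lambda\}$.

If $S=\mathcal A$, then $\Reg_T\le CdT$. If $S=\{a^*\}$, all pooled gaps of rivals are at least $d$, and Proposition~\ref{prop:main} gives $\Reg_T\le C(\log T+d^{-(K-2)})$.

In the remaining case, $1\le n=|S^c|\le K-2$ and $\Lambda\le1$. Split $R=R^{\rm in}+R^{\rm out}$ into the contributions of $S$ and $S^c$. Then $R^{\rm in}\le P\epsilon\Lambda$ and $R^{\rm out}\ge(1-P)\Lambda$. By \eqref{eq:drift},
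\[
\E_t\dd\theta(S)=\eta\bigl(PR^{\rm out}-(1-P)R^{\rm in}\bigr)\ge\eta(1-\epsilon)PR^{\rm out}.
\]
So \eqref{eq:log} gives $\sum_{t<T}\E[P_tR_t^{\rm out}]\le C\log T$.

In a middle round, $R^{\rm in}\le R^{\rm out}$, so $R\le2PR^{\rm out}/\epsilon$. In such a round we also have $\Psi\le C\Lambda^{1-n}$. Lemma~\ref{lem:low} therefore bounds the regret of low rounds by $C\Lambda^{1-n}\log T$. Every other round has $R\le\epsilon\Lambda+PR^{\rm out}/\epsilon$. Altogether,
\[
\Reg_T\le CdT+Cd^{-(K-3)}\log T\le Cd^{-(K-2)}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of the upper bound in part (b)}]
Take $S=\{a^*\}$. Since $\bar g(a^*)=0$, Lemma~\ref{lem:prod} applies in every low round, with no assumption on the gaps. For $|J|=k\ge1$, put $G_J:=\chi\,\Phi_J^{1+1/k}$. We have $\Phi_J^{1/k}\le\max_i\rho_i\le1/p$, and so
\[
\Phi_J^{1+1/k}\pi(j)\le\Phi_{J\cup\{j\}}\qquad(j\in\bar J).
\]
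In a low round, $\Phi_{J\cup\{j\}}=G_{J\cup\{j\}}^{(k+1)/(k+2)}$. In a middle round, $\Phi_J\le C$ and $R\le pR/\epsilon$. Lemma~\ref{lem:prod} and \eqref{eq:cut} thus give
\begin{equation}
\E_t\dd G_J\le-c_1\Phi_J^{1+1/k}pR\,\ind{\mathrm{low}}+C\sum_{j\in\bar J}G_{J\cup\{j\}}^{(k+1)/(k+2)}+CpR.\label{eq:G}
\end{equation}
Define $b_{K-1}:=(\log T)^{1/K}$ and $b_k:=T^{1/(k+1)}b_{k+1}$, so that $b_1=T^{h_K}(\log T)^{1/K}$. We claim that, for $|J|=k$ and $t\le T$,
\[
\E G_{J,t}+\sum_{s<t}\E\bigl[\Phi_{J,s}^{1+1/k}p_sR_s;\,\mathrm{low}\bigr]\le Cb_k^{k+1}.
\]
For $k=K-1$ the set $\bar J$ is empty, and the claim follows by summing \eqref{eq:G} and using \eqref{eq:log}. Suppose it holds for $k+1$. Summing \eqref{eq:G} and applying Jensen's inequality bounds the left side by $C\log T+CTb_{k+1}^{k+1}\le Cb_k^{k+1}$. This proves the claim by downward induction.

In a low round, $\sum_j\rho_jp=1-p\ge1/2$. By the Cauchy--Schwarz inequality, the case $k=1$, and \eqref{eq:log},
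\[
\sum_{t<T}\E[R;\,\mathrm{low}]
\le2\sum_j\Bigl(\sum_{t<T}\E[\rho_j^2pR;\,\mathrm{low}]\Bigr)^{1/2}\Bigl(\sum_{t<T}\E[pR]\Bigr)^{1/2}
\le Cb_1\sqrt{\log T}.
\]
This is at most $CT^{h_K}\log T$. The other rounds contribute at most $C\log T$.
\end{proof}

\begin{proof}[\textbf{Proof of the lower bound in part (b)}]
Label the rivals $1,\dots,K-1$. Let $D$ be a large parameter, and put
\[
\zeta:=c_3/D,\qquad \omega:=\zeta e^{-D-4}/(2K^2),
\]
where $c_3$ is a small constant fixed in Step~2. For large $D$ we have $\zeta\le1$ and $\eta\omega\le1$. We use one environment for each vector of rival gaps in $\{0,\zeta\}^{K-1}$, and one \emph{final} environment in which all rivals have gap $1$. The rewards are $r_z=1-g_z$. Mixing environments of the first kind realizes any pooled gaps in $[0,\zeta]^{K-1}$.

\emph{Step 1: a deterministic reference path.} Set $y_0:=\theta_0$, $y_{t+1}:=y_t+\eta v_t$ and $d_t:=y_t(1)-y_t(a^*)$. The path runs through stages $k=K-1,\dots,2$. Stage $k$ lasts $\lfloor D/(k\eta\omega)\rfloor$ rounds, during which
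\[
v_t(a^*):=\omega e^{2-d_t},\qquad
v_t(j):=\begin{cases}
\omega&j<k,\\
-(k-1)\omega-v_t(a^*)&j=k,\\
0&j>k.
\end{cases}
\]
The coordinates of $v_t$ sum to zero. We have $d_0=4$ and, inductively, $d_{t+1}-d_t=\eta\omega(1-e^{2-d_t})\ge\eta\omega/2$. So the total rise of $y(a^*)$ is at most
\[
\eta\omega e^{-2}\sum_{t\ge0}e^{-\eta\omega t/2}\le4e^{-2}<1 .
\]
During stage $k$, arms $1,\dots,k-1$ are tied at the maximum of $y_t$. Arm $k$ starts the stage tied with them and falls behind by at most $D+1$. The stage raises $y(1)$ by at least $D/k-1$. The path therefore ends at a time $n$ with
\[
n\le h_KD/(\eta\omega)\le CD^2e^D,\qquad d_n\ge h_KD-K .
\]

\emph{Step 2: a curriculum that follows the path.} Let $\varsigma$ be the first $t\le n$ with $\|\theta_t-y_t\|_\infty>1$, and put $\varsigma=\infty$ if there is none. For $t<n\wedge\varsigma$, choose $q_t$ so that
\[
\bar g_t(j)=\frac{v_t(a^*)}{p_t}-\frac{v_t(j)}{\pi_t(j)} .
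\]
We check that these numbers lie in $[0,\zeta]$ during stage $k$. They are nonnegative because $p_t/\pi_t(j)\le e^{2-d_t}$ for $j<k$, and $v_t(j)\le0$ for $j\ge k$. Moreover, $p_t\ge e^{-d_t-2}/K$ and $\pi_t(k)\ge e^{-D-3}/K$. Hence
\[
\bar g_t(j)\le Ke^4\omega+K^2e^{D+3}\omega\le\zeta .
\]
Since $v_t$ sums to zero, $R_t=v_t(a^*)/p_t\le Ke^4\omega$. Then \eqref{eq:drift} gives $\E_t\dd\theta=\eta v_t$ exactly. So $\theta-y$, stopped at $n\wedge\varsigma$, is a martingale. Its increments have conditional second moment at most $2\eta^2\E_tA^2\le2\eta^2\zeta R_t$. Therefore
\[
\Prob(\varsigma\le n)\le\E\|\theta_{n\wedge\varsigma}-y_{n\wedge\varsigma}\|_2^2
\le2\eta^2\zeta Ke^4\omega n\le2\eta Ke^4h_Kc_3 .
\]
Fix $c_3$ so that this is at most $1/2$. On the event $\varsigma=\infty$,
\[
p_n\le e^{2-d_n}\le\bar p:=e^{K+2-h_KD}.
\]

\emph{Step 3: collecting the regret.} Choose $e^D=cT/\log^2T$ with $c$ so small that $n\le T/2$. From time $n\wedge\varsigma$ on, use only the final environment. There a rival sample has $A=-p$, so it multiplies $p$ by at most $e^{2\eta p}$. Put
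\[
M:=\min\bigl\{T-n,\ \lfloor1/(2e\bar p\max\{1,\eta\})\rfloor\bigr\}.
\]
On $\varsigma=\infty$, induction shows that $p_t\le e\bar p$ during the next $M$ rounds, as long as $a^*$ is not sampled. So $a^*$ is sampled in these rounds with conditional probability at most $e\bar pM\le1/2$. For large $T$ we have $e\bar p\le1/2$. Thus, with probability at least $1/4$, all $M$ rounds have $R_t\ge1/2$. We conclude that
\[
\Reg_T\ge M/8\ge c\min\bigl\{T,(T/\log^2T)^{h_K}\bigr\}.
\]

Finally, regard the curriculum as a fixed function of the past indices $(Z_s,a_s)$. Then $\Reg_T$ is a finite sum of continuous functions of the reward table. We may therefore replace the zero gaps of rivals by a sufficiently small $\Delta>0$, losing at most a factor of two.
\end{proof}

\section{Proofs for Section~\ref{sec:blind}}
\label{app:blind}

\credit{\citet{baudry2025} showed, on particular instances, that noise causes polynomial regret when the step is large relative to the gap. The mechanism here is the same, with mismatch supplying the noise. The ordering needs a version that holds at each round and uniformly over blind baselines.}

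\begin{proof}[\textbf{Proof of Proposition~\ref{prop:blind}}]
Let $b$ be a rival with pooled gap $\bar\Delta$. Put $u:=\theta(b)-x$ and $\lambda:=\nu/(2K)\le1/(4K)$. The assumption $\nu\le1/2$ implies $\bar\Delta\le\sigma^2/4$.

\emph{Step 1: a submartingale.} Suppose that $u\ge0$, so $\pi(b)\ge p$. Since $R\ge\bar\Delta(1-p)$, \eqref{eq:drift} gives
\[
\E_t\dd u=\eta\bigl[(\pi(b)-p)R-\pi(b)\bar\Delta\bigr]\ge-\eta\bar\Delta\,p\,\bigl(1+\pi(b)-p\bigr)\ge-2\eta\bar\Delta p .
\]
When $a^*$ is sampled, $|\dd u|\ge\eta|r_{Z_t}(a^*)-B_t|$. A blind baseline satisfies $\E_t(r_{Z_t}(a^*)-B_t)^2\ge\sigma^2$, and the residual lies in $[-1,1]$. Hence
\[
\E_t(\dd u)^2\ge\eta^2\sigma^2p,\qquad \E_t|\dd u|\ge\eta\sigma^2p .
\]
Using $e^y\ge1+y+\frac12e^{-2\eta}y^2$ for $|y|\le2\eta$, we obtain
\[
\E_te^{\lambda\dd u}-1\ge\lambda\eta p\bigl(-2\bar\Delta+\tfrac12e^{-2\eta}\lambda\eta\sigma^2\bigr)=0 .
\]
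If instead $u<0$, then $F:=(e^{\lambda u}-1)_+$ is zero and cannot decrease. So $F$ is a submartingale. Since $u_0=0$ and $p_0=1/K$, for every $t\ge1$,
\[
\E F_t\ge\lambda\E(u_1)_+=\tfrac\lambda2\bigl(\E|u_1|+\E u_1\bigr)
\ge\frac{\lambda\eta(\sigma^2-2\bar\Delta)}{2K}\ge\frac{\lambda\eta\sigma^2}{4K}.
\]

\emph{Step 2: truncation.} By conservation, $u\le K\max_a(-\theta(a))$. So \eqref{eq:expmom} gives $\E e^{u_t/K}\le M_t:=K+2\eta e^\eta t$. Put
\[
U:=2K\log\bigl(32K^2M_t/(\eta\sigma^2)\bigr)>0 .
\]
We have $F\le\lambda u_+e^{\lambda u}$. For $u>U$, we also have $ue^{\lambda u}\le4Ke^{u/(2K)}\le4Ke^{u/K}e^{-U/(2K)}$. Therefore
\[
\frac{\eta\sigma^2}{4K}\le\frac{\E F_t}\lambda\le Ue^{\lambda U}\,\Prob(u_t>0)+\frac{\eta\sigma^2}{8K}.
\]
Since $t/\sigma^2\ge4$, we have $U\le C\log(t/\sigma^2)$ and $e^{\lambda U}\le C(t/\sigma^2)^\nu$. The claim follows because $u_t>0$ implies $p_t<1/2$.
\end{proof}

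\begin{proof}[\textbf{Proof of Corollary~\ref{cor:order}}]
Use Proposition~\ref{prop:blind} with $\nu\le1/2$, $\log y\le6y^{1/6}$ and $\sigma^2\ge\bar\Delta\ge\Delta$. For a blind baseline this gives
\[
\E R_t^{\rm blind}\ge\tfrac{\bar\Delta}2\,\Prob(p_t<\tfrac12)\ge c\Delta\sigma^2(t/\sigma^2)^{-2/3}\ge c\Delta^{8/3}t^{-2/3}.
\]
Proposition~\ref{prop:main} gives $\E[1-p_t^{\rm cond}]\le C\Delta^{-(K-1)}/t$. This is strictly smaller once $t\ge C\Delta^{-(3K+5)}$. Since $R_t\le1-p_t$ for both processes,
\[
\E R_t^{\rm cond}\le\E[1-p_t^{\rm cond}]<\E R_t^{\rm blind}\le\E[1-p_t^{\rm blind}],
\]
which gives both orderings.
\end{proof}

\end{document}
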